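\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\eps}{\varepsilon}
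\newcommand{\be}{\mathbf e}
\newcommand{\GI}{\textup{(\textbf{GIPPA})}}

\title{\bfseries Monotone Pairs with Nonlinear Kernels and Sharp Convergence of the Generalized Inertial Proximal Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Le, Mazgouri and Th\'era proved that the Generalized Inertial Proximal Point Algorithm \GI{} solves a non-monotone inclusion when the operator forms a monotone pair with a \emph{linear} kernel. We extend their weak, strong and linear convergence results to nonlinear kernels, without changing the algorithm. For kernels with semiconcavity constant $\kappa$, convergence is global for arbitrary inertial parameters in $[0,2/(\kappa+2+\sqrt{\kappa^2+8\kappa})]$. Linear kernels have $\kappa=1$, and the interval is optimal for every $\kappa$. For kernels with Lipschitz derivative we find the exact radius of convergence. For bi-Lipschitz and $C^{1,\theta}$ kernels we find the exact summability condition on the inertial parameters. We also show that, among $C^2$ diffeomorphisms in dimension at least two, only affine kernels allow a fixed positive inertia for all monotone pairs and all starting points.
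\end{abstract}

\paragraph{Keywords:} Monotone pairs, nonlinear kernels, warped resolvents, inertial proximal algorithms.

\paragraph{Mathematics Subject Classification (MSC 2020):} 47H05, 47J25, 49J53, 65K15.

\section{Introduction}

Let $\HH$ be a real Hilbert space and consider the inclusion
\begin{equation}\label{main}
0\in F(x),
\end{equation}
where $F:\HH\rightrightarrows\HH$ need not be monotone. Following Adly, Cojocaru and Le \cite{acl}, one may look for a \emph{kernel} $v:\HH\to\HH$ that makes the pair $(F,v)$ monotone. Le, Dao and Th\'era \cite{LDT} showed that \eqref{main} can then be solved by iterating the warped resolvent $J^v_{\gamma F}=(\gamma F+v)^{-1}\circ v$ of B\`ui and Combettes \cite{bc}. Their kernel may be nonlinear. Le, Mazgouri and Th\'era \cite{LMT} added the extrapolation of Alvarez and Attouch \cite{AA} and obtained the following scheme, which we state without its stopping test.

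\medskip
\hrule\vspace{2mm}
\noindent\textbf{GIPPA (Generalized Inertial Proximal Point Algorithm \cite{LMT})}
\vspace{2mm}\hrule\vspace{2mm}
\noindent\textbf{Data:} step sizes $\gamma_n>0$, inertial parameters $\alpha_n\in[0,1]$, and points $x_0,x_1\in\HH$.

\smallskip
\noindent\textbf{Iteration:} for $n\ge1$,
\[
y_n:=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}\in J^v_{\gamma_nF}(y_n).
\]
\hrule
\medskip

The main result of \cite{LMT}, Theorem 4.3 there, assumes that $v$ is linear, that $\inf\gamma_n>0$, and that $(\alpha_n)$ is nondecreasing with $\sup\alpha_n<1/3$. It shows that the residual $v(y_n)-v(x_{n+1})$ tends to zero. Weak convergence follows when $v$ is bijective and the graph of $F$ is strongly--weakly closed. For strongly monotone pairs the iterates converge strongly, and they converge linearly if $v$ is bijective and the inertia is small enough.

Linearity is needed only because of the inertia; see \cite[Remark 4.4]{LMT}. A linear kernel commutes with extrapolation, so that $(v(x_n))$ follows the classical inertial proximal method for the monotone operator $F\circ v^{-1}$. For a nonlinear kernel this reduction fails, unless one changes the algorithm and extrapolates the values $v(x_n)$. The later papers \cite{LMoT,LMT2} on monotone pairs study methods without inertia. The inertial warped resolvent methods of \cite{MRV,RV} allow nonlinear kernels, but they concern monotone inclusions and include a correction step or term. We know of no convergence theorem for \GI{} with a nonlinear kernel.

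Our first contribution is to remove the linearity assumption. All the conclusions above are obtained in each of the following three settings. As usual for nonlinear kernels, weak convergence passes from $(v(x_n))$ to $(x_n)$ when $v^{-1}$ is weakly continuous.
\begin{enumerate}[(1)]
\item If $\|v(\cdot)-v(x^*)\|^2$ is semiconcave with constant $\kappa$, in the sense of Definition~\ref{d:reg}, then convergence is global whenever
\begin{equation}\label{astar}
0\le\alpha_n\le\alpha^*(\kappa):=\frac{2}{\kappa+2+\sqrt{\kappa^2+8\kappa}}
\end{equation}
(Theorem~\ref{t:main}). Linear kernels have $\kappa=1$ and $\alpha^*(1)=1/3$, so this contains \cite[Theorem 4.3]{LMT}. Linear convergence holds on the whole interval and needs no bijectivity.
\item If $v^{-1}$ is $1/m$-Lipschitz, $v'$ is $M$-Lipschitz and $\alpha_n\le\alpha<1/3$, then the method converges from $x_0=x_1$ whenever, for some solution $x^*$,
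\[
\|v(x_0)-v(x^*)\|<\frac{1-3\alpha}{\alpha(1+\alpha)}\,\frac{m^2}{M}
\]
(Theorem~\ref{t:radius}, which also covers $x_0\ne x_1$).
\item If $v$ is only bi-Lipschitz, then convergence is global when $\sum\alpha_n^2<\infty$. If moreover $v'$ is $\theta$-H\"older with $0<\theta<1$, then $\sum\alpha_n^{2/(1-\theta)}<\infty$ gives local convergence (Theorem~\ref{t:rough}).
\end{enumerate}

Our second contribution is to prove that these conditions are sharp for the step sizes allowed in \cite{LMT}. The threshold in (1) and the radius in (2) cannot be increased, even for strongly monotone pairs in the plane. The summability conditions in (3) are necessary in infinite dimension, for each individual sequence $(\alpha_n)$. Finally, some condition relating the kernel to the solution or to the starting point is unavoidable. In dimension at least two, a $C^2$ diffeomorphism that allows a fixed positive inertia without any such condition must be affine (Corollary~\ref{c:rigid}).

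Two ingredients of the convergence proofs come from earlier work. The weights in our energy are those used by Attouch and Cabot \cite{AC} to handle general inertial sequences. For $v=\Id$ and $\alpha_n\equiv1/3$ the scheme is the two-step backward differentiation formula, and the energy reduces to Dahlquist's $G$-stability functional \cite{Dahl}. What is new here is the treatment of nonlinear kernels, together with the matching counterexamples.

Section~\ref{s2} collects definitions and two lemmas on sequences. Section~\ref{s3} describes the kernels. The convergence theorems are proved in Section~\ref{s4} and their sharpness in Section~\ref{s5}. Section~\ref{s6} lists the questions left open.

\section{Mathematical Background and Notation}\label{s2}

Linear maps are understood to be bounded, and derivatives are Fr\'echet derivatives. We write $\mathbb B(x,r)$ for a closed ball, $[t]_+=\max\{t,0\}$ and $S:=\zer F=F^{-1}(0)$. Weak continuity is meant sequentially. A sequence converges \emph{linearly} if its distance to the limit is $O(q^n)$ for some $q<1$.

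\begin{definition}[\cite{acl,LDT}]
The pair $(F,v)$ is \emph{monotone} if
\begin{equation}\label{pair}
\langle u-u',v(x)-v(x')\rangle\ge\beta\|x-x'\|^2\qquad\text{whenever }u\in F(x),\ u'\in F(x')
\end{equation}
holds with $\beta=0$. It is \emph{strongly monotone} if \eqref{pair} holds with some $\beta>0$.
\end{definition}

We keep the terminology of \cite{LMT}. The graph of $F$ is \emph{strongly--weakly closed} if $x_n\rightharpoonup x$, $u_n\to u$ and $u_n\in F(x_n)$ imply $u\in F(x)$. The inverse $F^{-1}$ is \emph{$R$-continuous at $0$} if $F^{-1}(u)\subset S+\mathbb B(0,\rho(\|u\|))$ for all small $u$, where $\rho$ is nondecreasing and $\rho(t)\to\rho(0)=0$ as $t\downarrow0$.

We use three classical facts \cite[Chapters 20 and 21]{BC}. Every monotone operator has a maximally monotone extension. A monotone operator $A$ is maximal if and only if $\ran(\Id+\gamma A)=\HH$ for one, and then every, $\gamma>0$ (Minty's theorem). In that case its graph is strongly--weakly closed. We also use the identity
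\begin{equation}\label{ident}
\|x+ah\|^2=(1+a)\|x\|^2-a\|x-h\|^2+a(1+a)\|h\|^2 .
\end{equation}

\begin{lemma}[Opial \cite{Opial}]\label{l:opial}
Let $\varnothing\ne Z\subset\HH$. Suppose that $\lim\|z_n-z\|$ exists for each $z\in Z$ and that all weak sequential cluster points of $(z_n)$ lie in $Z$. Then $(z_n)$ converges weakly to a point of $Z$.
\end{lemma}

For $\kappa\ge1$, the number $\alpha^*(\kappa)\in(0,1/3]$ in \eqref{astar} is the positive root of $\kappa\alpha(1+\alpha)=(1-\alpha)^2$.

\begin{lemma}\label{l:energy}
Let $\kappa\ge1$ and $0\le\alpha_n\le\alpha\le\alpha^*(\kappa)$. Put
\[
\tau:=\frac{\alpha}{1-\alpha}\le\frac12,\qquad
\mu:=\frac{(1-\alpha)^2-\kappa\alpha(1+\alpha)}{1-\alpha}\ge0,\qquad
t_n:=\sum_{j\ge n}\alpha_n\cdots\alpha_j\in[0,\tau].
\]
Given numbers $a_n\ge0$ and vectors $d_n\in\HH$, define
\[
E_n:=(1+t_n)a_n-t_na_{n-1}+(1-\tau+t_n)\|d_n\|^2,\qquad n\ge1.
\]
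\begin{enumerate}[\rm(a)]
\item We have $a_n+\frac12\|d_n\|^2\le\max\{a_{n-1},E_n\}$.
\item If, for some $n$ and some $\eps_n\in\R$,
\begin{equation}\label{rec}
a_{n+1}\le(1+\alpha_n)a_n-\alpha_na_{n-1}+\kappa\alpha_n(1+\alpha_n)\|d_n\|^2-\|d_{n+1}-\alpha_nd_n\|^2+\eps_n,
\end{equation}
then
\[
E_{n+1}\le E_n-\mu\|d_n\|^2-\frac\tau2\|d_{n+1}-d_n\|^2+(1+t_{n+1})\eps_n .
\]
\item If \eqref{rec} holds for all $n$ and $\sum[\eps_n]_+<\infty$, then $(a_n)$ is bounded, $(E_n)$ converges, and
\[
\sum_n\bigl(\mu\|d_n\|^2+\tau\|d_{n+1}-d_n\|^2+|\eps_n|\bigr)<\infty .
\]
If in addition $d_n\to0$, then $(a_n)$ converges.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $1-\tau+t_n\ge(1+t_n)/2$, we have $(1+t_n)(a_n+\frac12\|d_n\|^2)\le E_n+t_na_{n-1}$.

(b) Multiply \eqref{rec} by $1+t_{n+1}$, and use $t_n=\alpha_n(1+t_{n+1})$ together with
\[
\|d_{n+1}-\alpha_nd_n\|^2=(1-\alpha_n)\|d_{n+1}\|^2-\alpha_n(1-\alpha_n)\|d_n\|^2+\alpha_n\|d_{n+1}-d_n\|^2 .
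\]
This gives
\begin{align*}
E_{n+1}-E_n-(1+t_{n+1})\eps_n\le{}&-\bigl[1-\tau-t_n(\kappa+(\kappa-1)\alpha_n)\bigr]\|d_n\|^2\\
&-(\tau-t_n)\|d_{n+1}\|^2-t_n\|d_{n+1}-d_n\|^2 .
\end{align*}
With $k:=\kappa+(\kappa-1)\alpha\ge1$ we have $\mu=1-\tau-\tau k$. Hence the square bracket is at least $\mu+(\tau-t_n)k\ge\mu+\tau-t_n$. We conclude with $\|d_n\|^2+\|d_{n+1}\|^2\ge\frac12\|d_{n+1}-d_n\|^2$.

(c) By (b), $(E_n)$ is bounded above. By (a), $(a_n)$ is bounded, so $(E_n)$ is also bounded below. Summing (b) gives the stated summability. The positive parts of $E_{n+1}-E_n$ are summable, so $(E_n)$ has a limit $E$. If $d_n\to0$, then $(1+t_n)(a_n-E)-t_n(a_{n-1}-E)\to0$. Thus $|a_n-E|\le\frac13|a_{n-1}-E|+o(1)$, and $a_n\to E$.
\end{proof}

\begin{lemma}\label{l:linear}
Let $X_n\ge0$, let $(E_n)$ be bounded below, and let $c,C>0$. Suppose that $E_{n+1}\le E_n-cX_{n+1}$ and $|E_n|\le C(X_n+X_{n-1})$ for all large $n$. Then $X_n\to0$ linearly.
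\end{lemma}

\begin{proof}
We have $\sum X_n<\infty$, so $E_n\to0$ and $E_n\ge0$ for large $n$. Moreover
\[
(c/C)E_{n+1}\le c(X_{n+1}+X_n)\le E_{n-1}-E_{n+1}.
\]
Thus $E_{n+1}\le E_{n-1}/(1+c/C)$, while $cX_{n+1}\le E_n$.
\end{proof}

\section{Nonlinear Kernels for Monotone Pairs}\label{s3}

\subsection{Global Regularity}

Our substitute for linearity is a one-sided version of \eqref{ident}. It requires neither differentiability nor injectivity of $v$.

\begin{definition}\label{d:reg}
Let $\kappa\ge1$ and let $B:\HH\to\HH$ be linear. The kernel $v$ is \emph{$\kappa$-regular at $x^*$ relative to $B$} if
\[
\|v(x)-v(y)\|\ge\|B(x-y)\|\qquad\text{for all }x,y\in\HH
\]
and the function $x\mapsto\kappa\|Bx\|^2-\|v(x)-v(x^*)\|^2$ is convex.
\end{definition}

\begin{proposition}\label{p:reg}
Let $v$ be $\kappa$-regular at $x^*$ relative to $B$, and put $\varphi:=\|v(\cdot)-v(x^*)\|^2$. Then, for all $x,h\in\HH$ and $a\ge0$,
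\begin{align}
\varphi(x+ah)&\le(1+a)\varphi(x)-a\varphi(x-h)+\kappa a(1+a)\|Bh\|^2,\label{semi}\\
\varphi(x^*+h)&\le2\kappa\|Bh\|^2.\label{calm}
\end{align}
\end{proposition}

\begin{proof}
The convex function $\psi=\kappa\|B\cdot\|^2-\varphi$ satisfies $(1+a)\psi(x)\le\psi(x+ah)+a\psi(x-h)$. By \eqref{ident}, this is \eqref{semi}. Taking $x=x^*$ and $a=1$ gives \eqref{calm}.
\end{proof}

\begin{example}\label{e:reg}
An affine kernel $v(x)=Bx+b$, invertible or not, is $1$-regular at every point relative to $B$.

Next let $v$ be $C^2$ and \emph{bi-Lipschitz}, that is, for some $m,L>0$,
\begin{equation}\label{bilip}
m\|x-y\|\le\|v(x)-v(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\HH.
\end{equation}
Suppose that $K:=\sup_x\|v(x)-v(x^*)\|\,\|v''(x)\|$ is finite, as happens when $\|v''(x)\|\le C/(1+\|x\|)$. Since
\begin{equation}\label{hess}
\tfrac12\varphi''(x)[h,h]=\|v'(x)h\|^2+\langle v(x)-v(x^*),v''(x)[h,h]\rangle,
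\end{equation}
$v$ is $\kappa$-regular at $x^*$ relative to $m\Id$, with $\kappa=(L^2+K)/m^2$.
\end{example}

The next example shows that nonlinear kernels enlarge the class of problems covered.

\begin{example}
In $\HH=\CC\simeq\R^2$ fix $c>0$, and let $v(x)=xe^{ic\log|x|}$, $v(0)=0$ and $F=iv$. The inverse of $v$ is obtained by changing $c$ to $-c$, and it is $(1+c)$-Lipschitz. Since $|v(x)|=|x|$, the kernel is $(1+c)^2$-regular at the unique solution $0$ relative to $\Id/(1+c)$. The pair $(F,v)$ is monotone, and $\gamma F+v=(1+i\gamma)v$ is bijective.

On the other hand, suppose that $(F,T)$ is monotone with $T$ real-linear. Comparing the points $su$ and $0$ gives $\langle ie^{ic\log s}u,Tu\rangle\ge0$ for all $s>0$ and $|u|=1$. This forces $T=0$.
\end{example}

\subsection{Smoothness and the Extrapolation Defect}

Let $\mathcal K_0$ be the class of bi-Lipschitz kernels. For $0<\theta<1$, let $\mathcal K_\theta$ consist of the differentiable $v\in\mathcal K_0$ whose derivative is $\theta$-H\"older on $\HH$.

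\begin{proposition}\label{p:defect}
Let $x,h\in\HH$, $a\in[0,1]$ and $e:=v(x+ah)-(1+a)v(x)+av(x-h)$.
\begin{enumerate}[\rm(a)]
\item If $v'$ exists and is $M$-Lipschitz on the segment $[x-h,x+ah]$, then $\|e\|\le\frac M2a(1+a)\|h\|^2$.
\item If $v\in\mathcal K_\theta$ with $0\le\theta<1$, then $\|e\|\le Ca\|h\|^{1+\theta}$, where $C$ depends only on $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\theta=0$, write $e=[v(x+ah)-v(x)]+a[v(x-h)-v(x)]$. In the other cases, write
\[
e=[v(x+ah)-v(x)-av'(x)h]+a[v(x-h)-v(x)+v'(x)h]
\]
and bound the two Taylor remainders.
\end{proof}

\section{Convergence Analysis of GIPPA with Nonlinear Kernels}\label{s4}

We work with the following assumptions.

\medskip
\noindent\textbf{Assumption 1:} The set $S$ is nonempty, the pair $(F,v)$ is monotone, $\ran v\subset\ran(\gamma_nF+v)$ for all $n$, and $\gamma:=\inf_n\gamma_n>0$.

\smallskip
\noindent\textbf{Assumption 2:} There are $\kappa\ge1$ and a linear map $B$ such that $v$ is $\kappa$-regular relative to $B$ at every point of $S$.

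\medskip
Under Assumption 1 the algorithm can be run indefinitely. If the warped resolvent is multivalued, any selection is allowed. Let $(x_n)$ be a sequence generated by \GI{}. Given $x^*\in S$, we write
\begin{gather*}
z_n:=v(x_n),\qquad d_n:=z_n-z_{n-1},\qquad g_n:=v(y_n)-z_{n+1},\qquad e_n:=v(y_n)-z_n-\alpha_nd_n,\\
a_n:=\|z_n-v(x^*)\|^2,\qquad X_n:=\|x_n-x^*\|^2 .
\end{gather*}
Throughout, $\beta\ge0$ is a constant for which \eqref{pair} holds. It is taken positive when the pair is strongly monotone. We start with two estimates valid for any kernel.

\begin{lemma}\label{l:control}
Under Assumption 1, for every $n\ge1$,
\begin{equation}\label{ctrl1}
a_{n+1}\le\|v(y_n)-v(x^*)\|^2-\|g_n\|^2-2\beta\gamma X_{n+1}.
\end{equation}
Moreover, \eqref{rec} holds with $\kappa=1$ and
\begin{equation}\label{ctrl2}
\eps_n=2\|e_n\|\sqrt{a_{n+1}}-2\beta\gamma X_{n+1}.
\end{equation}
\end{lemma}

\begin{proof}
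Since $g_n\in\gamma_nF(x_{n+1})$ and $0\in F(x^*)$, we have $\langle g_n,z_{n+1}-v(x^*)\rangle\ge\beta\gamma X_{n+1}$. Expanding $\|g_n+z_{n+1}-v(x^*)\|^2$ gives \eqref{ctrl1}. Next, $g_n-e_n=\alpha_nd_n-d_{n+1}$, so
\[
\|z_n+\alpha_nd_n-v(x^*)\|^2=a_{n+1}+\|d_{n+1}-\alpha_nd_n\|^2+2\langle g_n-e_n,z_{n+1}-v(x^*)\rangle .
\]
Apply \eqref{ident} on the left and the Cauchy--Schwarz inequality to the term containing $e_n$.
\end{proof}

Each convergence proof below passes through the property
\begin{equation}\label{key}
g_n\to0,\qquad\text{and}\qquad\lim_n\|v(x_n)-v(x^*)\|\ \text{ exists for every }x^*\in S.
\end{equation}

\begin{corollary}\label{c:key}
Suppose that Assumption 1 holds, that $\limsup\alpha_n<1/3$, that $(z_n)$ is bounded and that $\sum\|e_n\|<\infty$. Then \eqref{key} holds.
\end{corollary}

\begin{proof}
Fix any $x^*\in S$. Apply Lemma~\ref{l:energy}(c) from some index on, with $\kappa=1$, some $\alpha<1/3$, and $\eps_n$ given by \eqref{ctrl2}. Since $\mu>0$, we get $d_n\to0$. Hence $(a_n)$ converges and $g_n=e_n+\alpha_nd_n-d_{n+1}\to0$.
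\end{proof}

We come to the main result.

\begin{theorem}\label{t:main}
Suppose that Assumptions 1 and 2 hold and that $0\le\alpha_n\le\alpha^*(\kappa)$ for all $n$. Then, for arbitrary $x_0,x_1\in\HH$, every sequence generated by \GI{} has the following properties.
\begin{enumerate}[\rm(i)]
\item $\|v(y_n)-v(x_{n+1})\|\to0$.
\item If the graph of $F$ is strongly--weakly closed, then all weak sequential cluster points of $(x_n)$ lie in $S$. If $F^{-1}$ is $R$-continuous at $0$, then $d(x_n,S)\to0$.
\item If $v$ is bijective, then $v(x_n)\rightharpoonup v(\bar x)$ for some $\bar x\in S$. In particular, $x_n\rightharpoonup\bar x$ when $v^{-1}$ is weakly continuous.
\item If $(F,v)$ is strongly monotone, then $S=\{x^*\}$, and both $x_n\to x^*$ and $v(x_n)\to v(x^*)$ linearly.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove \eqref{key}. Fix $x^*\in S$ and put $\tilde d_n:=B(x_n-x_{n-1})$. Since $B(x_{n+1}-y_n)=\tilde d_{n+1}-\alpha_n\tilde d_n$, Definition~\ref{d:reg} gives
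\[
\eta_n:=\|g_n\|^2-\|\tilde d_{n+1}-\alpha_n\tilde d_n\|^2\ge0 .
\]
Combine \eqref{ctrl1} with \eqref{semi}, taken at $x=x_n$, $h=x_n-x_{n-1}$ and $a=\alpha_n$. This shows that $(a_n)$ and $(\tilde d_n)$ satisfy \eqref{rec} with
\[
\eps_n=-\eta_n-2\beta\gamma X_{n+1}\le0 .
\]
We apply Lemma~\ref{l:energy}(c) with $\alpha=\alpha^*(\kappa)$, so that $\tau>0$. It follows that $(a_n)$ is bounded, $\eta_n\to0$ and $\tilde d_{n+1}-\tilde d_n\to0$. For each fixed $k\ge1$ we therefore have
\[
k\tilde d_n=B(x_{n+k-1}-x_{n-1})+o(1)\qquad(n\to\infty).
\]
As $\|B(x_n-x^*)\|^2\le a_n$, this gives $\limsup\|\tilde d_n\|\le2\sup_j\sqrt{a_j}/k$. Thus $\tilde d_n\to0$. Consequently $(a_n)$ converges and $g_n\to0$, which is \eqref{key}.

The proofs of (i)--(iii) use only Assumption 1 and \eqref{key}.

(i) This is the first part of \eqref{key}.

(ii) The vectors $u_n:=g_n/\gamma_n\in F(x_{n+1})$ tend to $0$. The first claim follows from the closedness of the graph. The second follows from $d(x_{n+1},S)\le\rho(\|u_n\|)$, valid for large $n$.

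(iii) The operator $A:=F\circ v^{-1}$ is monotone, and $\ran(\Id+\gamma_1A)=\ran(v+\gamma_1F)=\HH$. So $A$ is maximally monotone. Since $u_n\in A(z_{n+1})$ and $u_n\to0$, every weak sequential cluster point of $(z_n)$ lies in $\zer A=v(S)$. Lemma~\ref{l:opial} applies with $Z=v(S)$.

(iv) Uniqueness follows from \eqref{pair}. The energy built from $(a_n)$ and $(\tilde d_n)$ is bounded below and satisfies $E_{n+1}\le E_n-2\beta\gamma X_{n+1}$. By \eqref{calm}, $a_n\le2\kappa\|B\|^2X_n$, so $|E_n|\le C(X_n+X_{n-1})$. Lemma~\ref{l:linear} shows that $(X_n)$, and hence $(a_n)$, tends to zero linearly.
\end{proof}

\begin{remark}
(a) For linear $v$, Assumption 2 holds with $\kappa=1$, and $v^{-1}$ is weakly continuous whenever $v$ is bijective. We thus recover \cite[Theorem 4.3]{LMT}. The closedness assumption in its part (iii) is not needed, and neither are the small inertia and the bijectivity in its part (iv).

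(b) In finite dimension the continuity of $v^{-1}$ in (iii) is automatic. Indeed, if $v$ is injective, then so is $B$ by \eqref{calm}, and $v^{-1}$ is then Lipschitz.

(c) Assertions (i), (ii) and (iv) use regularity at one solution only.
\end{remark}

Our next theorem drops Assumption 2 and restricts the starting points instead.

\begin{theorem}\label{t:radius}
Suppose that Assumption 1 holds, that $0\le\alpha_n\le\alpha<1/3$, and that $\|v(x)-v(y)\|\ge m\|x-y\|$ on $\HH$ for some $m>0$. Let $x^*\in S$ and
\[
r:=\bigl(a_1+|a_1-a_0|+\|v(x_1)-v(x_0)\|^2\bigr)^{1/2},
\]
so that $r=\|v(x_0)-v(x^*)\|$ when $x_0=x_1$. Assume that $v'$ exists and is $M$-Lipschitz on $\mathbb B(x^*,2r/m)$, and that
\begin{equation}\label{radius}
\alpha(1+\alpha)Mr<(1-3\alpha)m^2 .
\end{equation}
Then $\|v(x_n)-v(x^*)\|\le r$ for all $n$, and assertions {\rm(i)--(iv)} of Theorem~\ref{t:main} hold.
\end{theorem}

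\begin{proof}
Put $\kappa:=1+Mr/m^2$ and $K:=\alpha(1+\alpha)M/m^2$. Since $(1-\alpha)^2-\alpha(1+\alpha)=1-3\alpha$, condition \eqref{radius} says that $\mu>0$ in Lemma~\ref{l:energy}. It also gives $Kr<1$.

We show by induction that $\max\{a_{n-1},E_n\}\le r^2$. For $n=1$ this follows from the definition of $r$. Assume it for some $n$. By Lemma~\ref{l:energy}(a), $a_n\le r^2$ and $\|d_n\|^2\le2r^2$. So $x_{n-1},x_n\in\mathbb B(x^*,r/m)$ and $y_n\in\mathbb B(x^*,2r/m)$. Proposition~\ref{p:defect}(a) yields
\begin{equation}\label{en}
2\|e_n\|\le\frac{M}{m^2}\alpha_n(1+\alpha_n)\|d_n\|^2\le2Kr^2\le2r .
\end{equation}
Let $R:=\sqrt{a_{n+1}}$. From $R\le r+[R-r]_+$ and \eqref{en} we get
\[
2\|e_n\|R\le(\kappa-1)\alpha_n(1+\alpha_n)\|d_n\|^2+2r[R-r]_+ .
\]
By Lemma~\ref{l:control}, \eqref{rec} holds with this $\kappa$ and $\eps_n=2r[R-r]_+-2\beta\gamma X_{n+1}$. If $R>r$, then Lemma~\ref{l:energy}(b) gives
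\[
(1+t_{n+1})R^2-t_{n+1}r^2\le E_{n+1}\le r^2+2r(1+t_{n+1})(R-r).
\]
This means $(R-r)^2\le0$, a contradiction. Hence $R\le r$, and
\begin{equation}\label{desc}
E_{n+1}\le E_n-\mu\|d_n\|^2-2\beta\gamma X_{n+1}.
\end{equation}
The induction is complete.

Since $E_n\ge-r^2/2$, \eqref{desc} gives $\sum\|d_n\|^2<\infty$, and then $\sum\|e_n\|<\infty$ by \eqref{en}. Corollary~\ref{c:key} yields \eqref{key}, and with it (i)--(iii). Finally, $v$ is Lipschitz on $\mathbb B(x^*,2r/m)$, so (iv) follows from \eqref{desc} and Lemma~\ref{l:linear}.
\end{proof}

In particular, suppose that $v^{-1}$ is Lipschitz and that $v'$ is Lipschitz on bounded sets. Then every $\alpha<1/3$ is admissible near a solution, and every pair of starting points admits some $\alpha>0$. For rougher kernels we let the inertia decay.

\begin{theorem}\label{t:rough}
Suppose that Assumption 1 holds, that $v\in\mathcal K_\theta$ with $0\le\theta<1$, and that
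\begin{equation}\label{summ}
\sum_n\alpha_n^{2/(1-\theta)}<\infty .
\end{equation}
Then every bounded sequence generated by \GI{} satisfies assertions {\rm(i)--(iv)} of Theorem~\ref{t:main}. Moreover, each $x^*\in S$ has a neighborhood $U$ such that $(x_n)$ is bounded whenever $x_0,x_1\in U$. For $\theta=0$ one can take $U=\HH$.
\end{theorem}

\begin{proof}
Let $\nu:=2/(1-\theta)$, and choose $N\ge1$ with $\alpha_n\le1/4$ for $n\ge N$. We use Lemma~\ref{l:energy} from the index $N$ on, with $\kappa=1$, $\alpha=1/4$ and $\mu=1/3$. The constants $C_j$ below do not depend on $n$, $x_0$ or $x_1$.

By Proposition~\ref{p:defect}(b) and \eqref{bilip}, $\|e_n\|\le C_1\alpha_n\|d_n\|^{1+\theta}$. Insert this in \eqref{ctrl2} and use Young's inequality with exponents $2/(1+\theta)$ and $\nu$. We obtain
\begin{equation}\label{young}
E_{n+1}\le E_n-\tfrac16\|d_n\|^2+C_2\alpha_n^\nu a_{n+1}^{\nu/2}-2\beta\gamma X_{n+1},\qquad n\ge N.
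\end{equation}

Suppose that $(x_n)$ is bounded. Then so are $(a_n)$ and $(E_n)$, and \eqref{young} gives $\sum\|d_n\|^2<\infty$. By H\"older's inequality, $\sum\|e_n\|<\infty$. So Corollary~\ref{c:key} yields (i)--(iii). If $\beta>0$, then $C_2\alpha_n^\nu a_{n+1}^{\nu/2}\le\beta\gamma X_{n+1}$ for large $n$, because $\nu\ge2$, $\alpha_n\to0$ and $a_{n+1}\le L^2X_{n+1}$. Lemma~\ref{l:linear} now gives (iv).

It remains to prove boundedness. By \eqref{ctrl1} and \eqref{bilip},
\begin{equation}\label{growth}
a_{n+1}\le\Lambda\max\{a_n,a_{n-1}\}\quad(n\ge1),\qquad\Lambda:=9L^2/m^2 .
\end{equation}
For $n\ge N$ put $b_n:=\max\{a_{N-1},E_N,\dots,E_n\}$. Lemma~\ref{l:energy}(a) gives $a_{n-1},a_n\le b_n$. So \eqref{young} and \eqref{growth} imply
\[
b_{n+1}\le b_n+C_3\alpha_n^\nu b_n^{\nu/2}.
\]
Let $C_4:=\prod_{n\ge N}(1+C_3\alpha_n^\nu)<\infty$. If $\nu=2$, or if $C_4b_N\le1$, induction gives
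\[
b_n\le b_N\prod_{N\le k<n}(1+C_3\alpha_k^\nu)\le C_4b_N .
\]
Finally, \eqref{growth} shows that $b_N\le6\Lambda^N\max\{a_0,a_1\}$, which is small when $x_0,x_1$ are close to $x^*$.
\end{proof}

\section{Sharpness Examples}\label{s5}

All the examples of this section satisfy Assumption 1, and their warped resolvents are single-valued and everywhere defined.

\subsection{Constant Inertia}

We first prove a necessary condition that applies to each smooth kernel. The operator will rotate $v(x_n)$ slowly around $v(x^*)$. The step sizes are largest where the curvature of $v$ pushes the orbit outwards. To control the orbit we use the classical corrector from the method of averaging \cite{SVM}.

\begin{theorem}\label{t:unstable}
Let $\dim\HH\ge2$, $\alpha\in(0,1)$ and $x^*\in\HH$. Let $v$ be a homeomorphism of $\HH$ that is $C^2$ with invertible derivative on $\HH\setminus\{x^*\}$. Suppose that some $\bar x\ne x^*$ and $h\ne0$ satisfy $\langle v(\bar x)-v(x^*),v'(\bar x)h\rangle=0$ and
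\begin{equation}\label{bad}
\alpha(1+\alpha)\langle v(\bar x)-v(x^*),v''(\bar x)[h,h]\rangle>(1-3\alpha)\|v'(\bar x)h\|^2 .
\end{equation}
Then there are an operator $F$ with $\zer F=\{x^*\}$ and a bounded sequence $(\gamma_n)$, satisfying Assumption 1, with the following property. The sequence generated by \GI{} with $\alpha_n\equiv\alpha$ and $x_0=x_1=\bar x$ stays in a compact subset of $\HH\setminus\{x^*\}$, and
\[
\inf_n\|v(y_n)-v(x_{n+1})\|>0 .
\]
If $v^{-1}$ is Lipschitz, the pair $(F,v)$ is strongly monotone.
\end{theorem}

\begin{proof}
\emph{Step 1: the operator.} Adding a constant to $v$ changes neither \eqref{pair} nor the algorithm, so assume $v(x^*)=0$. Put $w:=v^{-1}$. Let $P$ be the plane spanned by $v(\bar x)$ and $v'(\bar x)h$, and let $\Pi$ be the orthogonal projection onto $P$. Identify $P$ isometrically with $\CC$, in such a way that $v(\bar x)=e^{\xi_-}$ with $\xi_-\in\R$. For a small $\eps>0$, to be fixed last, define
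\[
F(x):=\begin{cases}(\eps-i)v(x)+P^\perp&\text{if }v(x)\in P,\\ \varnothing&\text{otherwise.}\end{cases}
\]
Then $\zer F=\{x^*\}$, and the left side of \eqref{pair} equals $\eps\|v(x)-v(x')\|^2$. This proves both monotonicity claims. For every step size, the iteration has the unique solution given by
\begin{equation}\label{iter}
v(x_{n+1})=\frac{\Pi v(y_n)}{1+\gamma_n(\eps-i)} .
\end{equation}

\emph{Step 2: logarithmic coordinates.} Put $\xi_+:=\xi_-+1$ and $\Sigma:=\{\zeta\in\CC:\xi_--1\le\re\zeta\le\xi_++1\}$. The set $w(\exp\Sigma)$ is compact and avoids $x^*$, and $w$ is $C^2$ near $\exp\Sigma$. Hence the following expansions are uniform in $\zeta\in\Sigma$.

Let $z=e^\zeta$ and $x=w(z)$. For small $\Delta\in\CC$, let
\[
k:=x-w(e^{\zeta-\Delta})=w'(z)(z\Delta)+O(|\Delta|^2).
\]
Taylor's formula gives
\[
v(x+\alpha k)=(1+\alpha)v(x)-\alpha v(x-k)+\tfrac{\alpha(1+\alpha)}2v''(x)[k,k]+o(|\Delta|^2).
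\]
Set $Q_\zeta(\Delta):=z^{-1}\Pi v''(x)[w'(z)(z\Delta),w'(z)(z\Delta)]$. Then
\[
z^{-1}\Pi v(x+\alpha k)=1+\alpha(1-e^{-\Delta})+\tfrac{\alpha(1+\alpha)}2Q_\zeta(\Delta)+o(|\Delta|^2).
\]
The principal logarithm of this number is
\begin{equation}\label{G}
G(\zeta,\Delta)=\alpha\Delta+\tfrac{\alpha(1+\alpha)}2\bigl(Q_\zeta(\Delta)-\Delta^2\bigr)+o(|\Delta|^2).
\end{equation}
The function
\[
\omega(\zeta):=\alpha(1+\alpha)\re Q_\zeta(i)-(1-3\alpha)
\]
is continuous and $2\pi i$-periodic. We have $\re(z^{-1}\Pi u)=\langle u,z\rangle/|z|^2$ for $u\in\HH$. At $\zeta=\xi_-$, the vector $w'(z)(iz)$ is a multiple of $h$ whose image under $v'(\bar x)$ has norm $|z|$. So \eqref{bad} says exactly that $\omega(\xi_-)>0$.

\emph{Step 3: the step sizes.} Choose a smooth positive $2\pi$-periodic function $\sigma_0$, concentrated near $0$, such that $\int_0^{2\pi}\sigma_0(\eta)\omega(\xi_-+i\eta)\,d\eta>0$. Let $\sigma(\xi+i\eta):=\chi(\xi)\sigma_0(\eta)$ with $\chi$ smooth and positive, and put
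\[
D:=\tfrac12\sigma\omega-(1-\alpha).
\]
Denote by $\bar D_\pm$ the mean of $D(\xi_\pm+i\,\cdot)$ over a period. Taking $\chi(\xi_-)$ large and $\chi(\xi_+)$ small, we get $\bar D_->0>\bar D_+$. Let $c_\pm$ be a primitive of $\bar D_\pm-D(\xi_\pm+i\,\cdot)$; it is periodic and $C^1$. By continuity there are $b>0$ and $\delta\in(0,1/2)$ such that
\begin{equation}\label{signs}
\begin{aligned}
D(\xi+i\eta)+c_-'(\eta)&\ge b&&\text{if }|\xi-\xi_-|\le\delta,\\
D(\xi+i\eta)+c_+'(\eta)&\le-b&&\text{if }|\xi-\xi_+|\le\delta.
\end{aligned}
\end{equation}
None of these objects depends on $\eps$.

Set $\zeta_0=\zeta_1=\xi_-$ and write $\Delta_n=\zeta_n-\zeta_{n-1}$. As long as $\re\zeta_n\in I:=[\xi_--\delta,\xi_++\delta]$, define $\gamma_n:=(1-\alpha)\eps\sigma(\zeta_n)$ and
\begin{equation}\label{Delta}
\begin{aligned}
\Delta_{n+1}&:=G(\zeta_n,\Delta_n)-\Log\bigl(1+\gamma_n(\eps-i)\bigr)\\
&\phantom{:}=G(\zeta_n,\Delta_n)+i\gamma_n-\eps\gamma_n-\tfrac12\gamma_n^2+O(\eps^3).
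\end{aligned}
\end{equation}
By \eqref{iter}, $x_n:=w(e^{\zeta_n})$ is the sequence generated by \GI{} with these step sizes. From now on, all error terms refer to $\eps\to0$ and are uniform in $n$.

\emph{Step 4: the radial drift.} Let $\bar\sigma:=\max_\Sigma\sigma$. If $|\Delta_n|\le2\bar\sigma\eps$, then \eqref{G} and \eqref{Delta} give
\[
\Delta_{n+1}=\alpha\Delta_n+i(1-\alpha)\eps\sigma(\zeta_n)+O(\eps^2).
\]
In particular $|\Delta_{n+1}|\le(1+\alpha)\bar\sigma\eps+O(\eps^2)\le2\bar\sigma\eps$ for small $\eps$. Since $\Delta_1=0$, this bound persists, and \eqref{Delta} is well defined.

The differences $R_n:=\Delta_n-i\eps\sigma(\zeta_n)$ satisfy $R_1=O(\eps)$ and $R_{n+1}=\alpha R_n+O(\eps^2)$. Therefore $R_n=O(\eps^2)$ for $n\ge n_0:=\lceil\eps^{-1/2}\rceil$. For such $n$, we insert $\Delta_n=i\eps\sigma(\zeta_n)+O(\eps^2)$ in the quadratic terms of \eqref{G}. Using $\alpha(1+\alpha)-(1-\alpha)^2=3\alpha-1$, we obtain from \eqref{Delta}
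\[
\re\Delta_{n+1}-\alpha\re\Delta_n=\eps^2\sigma(\zeta_n)D(\zeta_n)+o(\eps^2),\qquad
\im\Delta_{n+1}=\eps\sigma(\zeta_n)+O(\eps^2).
\]
Hence the quantities
\[
V_n^\pm:=\re\zeta_n-\alpha\re\zeta_{n-1}+\eps c_\pm(\im\zeta_n)=(1-\alpha)\re\zeta_n+O(\eps)
\]
satisfy
\begin{equation}\label{V}
V^\pm_{n+1}-V^\pm_n=\eps^2\sigma(\zeta_n)\bigl(D(\zeta_n)+c_\pm'(\im\zeta_n)\bigr)+o(\eps^2),\qquad n\ge n_0 .
\end{equation}

\emph{Step 5: the orbit is trapped.} Suppose that there is a first index $N$ with $\re\zeta_N\notin I$. Up to the index $n_0$ we have $|\zeta_n-\xi_-|=O(\sqrt\eps)<\delta/2$, so $N>n_0$.

Assume that $\re\zeta_N<\xi_--\delta$. Let $l<N$ be the last index with $\re\zeta_l\ge\xi_--\delta/2$. Then $l\ge n_0$. Since the increments are $O(\eps)$, we have $|\re\zeta_n-\xi_-|\le\delta$ for $l\le n<N$. As $\min_\Sigma\sigma>0$, \eqref{signs} and \eqref{V} give $V_N^-\ge V_l^-$ for small $\eps$. But
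\[
V_N^--V_l^-\le-(1-\alpha)\delta/2+O(\eps)<0,
\]
a contradiction. If $\re\zeta_N>\xi_++\delta$, let $l<N$ be the last index with $\re\zeta_l\le\xi_++\delta/2$. The same argument gives $0\ge V_N^+-V_l^+\ge(1-\alpha)\delta/2-O(\eps)$, again a contradiction.

Fix $\eps$ small enough for all these estimates. Then $\re\zeta_n\in I$ for every $n$. So $(x_n)$ stays in $w(\exp\Sigma)$, and $(\gamma_n)$ stays in a compact subset of $(0,\infty)$. Finally, $\Pi(v(y_n)-v(x_{n+1}))=\gamma_n(\eps-i)e^{\zeta_{n+1}}$ is bounded away from $0$.
\end{proof}

\begin{corollary}[The threshold is exact]\label{c:threshold}
For each $\kappa\ge1$ there is a bi-Lipschitz bijection $v$ of $\R^2$, $\kappa$-regular at $0$ relative to $\Id$, with the following property. For every $\alpha\in(\alpha^*(\kappa),1)$, assertions {\rm(i)}, {\rm(iii)} and {\rm(iv)} of Theorem~\ref{t:main} fail with $\alpha_n\equiv\alpha$ for some strongly monotone pair $(F,v)$ with $S=\{0\}$, some bounded step sizes satisfying Assumption 1, and some $x_0=x_1$.
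\end{corollary}

\begin{proof}
Let $\lambda=\sqrt\kappa$ and $\Theta(t)=t-(1-1/\lambda)\sin t$. Define $v(se^{it}):=\lambda se^{i\Theta(t)}$ for $s\ge0$. This is a homeomorphism of $\CC$, smooth away from $0$. In polar orthonormal frames its derivative is $\operatorname{diag}(\lambda,\lambda\Theta'(t))$, and both entries lie in $[1,2\lambda]$. So $v$ is Lipschitz and $v^{-1}$ is nonexpansive. Since $|v(x)|^2=\kappa|x|^2$, the kernel is $\kappa$-regular at $0$.

Take $x^*=0$, $\bar x=1$ and $h=i$. Then $v(\bar x)=\lambda$ and $v'(\bar x)h=i$ are orthogonal. By \eqref{hess}, $\langle v(\bar x),v''(\bar x)[h,h]\rangle=\kappa-1$. Thus \eqref{bad} reads $\kappa\alpha(1+\alpha)>(1-\alpha)^2$, which holds for $\alpha>\alpha^*(\kappa)$. Apply Theorem~\ref{t:unstable}.
\end{proof}

\begin{corollary}[The radius is exact]\label{c:radius}
Let $m,M,r>0$ and $\alpha\in(0,1/3)$ satisfy $\alpha(1+\alpha)Mr>(1-3\alpha)m^2$. Then there is an example in $\R^2$, with $(F,v)$ strongly monotone, $\alpha_n\equiv\alpha$ and $x_0=x_1$, that meets every hypothesis of Theorem~\ref{t:radius} except \eqref{radius} and in which {\rm(i)}, {\rm(iii)} and {\rm(iv)} fail.
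\end{corollary}

\begin{proof}
For $k>0$ put $\ell:=m+M/k$ and
\[
v(s,t):=\bigl(\ell s,\ \ell t+Mk^{-2}\cos ks\bigr).
\]
This is a smooth diffeomorphism, $v'$ is $M$-Lipschitz, and $v-\ell\Id$ is $M/k$-Lipschitz. Hence $\|v(x)-v(y)\|\ge m\|x-y\|$. Take $\bar x=0$, $h=(1,0)$ and $x^*=(0,r/\ell)$. Then
\[
v(\bar x)-v(x^*)=(0,-r),\qquad v'(\bar x)h=(\ell,0),\qquad v''(\bar x)[h,h]=(0,-M).
\]
So \eqref{bad} reads $\alpha(1+\alpha)Mr>(1-3\alpha)\ell^2$, which holds for large $k$.
\end{proof}

\begin{corollary}[Only affine kernels work unconditionally]\label{c:rigid}
Let $\dim\HH\ge2$, let $v$ be a $C^2$ diffeomorphism of $\HH$, and let $\alpha_n\equiv\alpha\in(0,1/3]$. Then $v$ is affine if and only if $\|v(y_n)-v(x_{n+1})\|\to0$ for all $F$ and $(\gamma_n)$ satisfying Assumption 1 and all starting points.
\end{corollary}

\begin{proof}
Affine kernels are covered by Example~\ref{e:reg} and Theorem~\ref{t:main}. Conversely, suppose that the residual always tends to zero. Fix $\bar x$ and $h\ne0$, and let $u$ be the component of $v''(\bar x)[h,h]$ orthogonal to $v'(\bar x)h$. If $u\ne0$, then Theorem~\ref{t:unstable} applies with $x^*=v^{-1}(v(\bar x)-su)$ for large $s$, a contradiction.

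So each curve $t\mapsto v(x+th)$, $h\ne0$, has nonzero velocity and an acceleration parallel to it. Its unit tangent is constant, and its image is an open interval of a line. The image is also closed, because $v$ is a homeomorphism. Thus $v$ maps lines onto lines, and hence planes onto planes. By the fundamental theorem of affine geometry \cite[Section 2.6]{Berger}, a bijection between real affine planes that preserves collinearity is affine. So $v$ is affine on every plane, and therefore on $\HH$.
\end{proof}

\subsection{Vanishing Inertia}

We now show that \eqref{summ} is necessary in Theorem~\ref{t:rough}. In particular, the Lipschitz continuity of $v'$ in Theorem~\ref{t:radius} cannot be weakened to H\"older continuity, however small $\alpha>0$ is.

\begin{theorem}\label{t:roughsharp}
Let $\dim\HH=\infty$ and $0\le\theta<1$. Let $\alpha_n\in[0,1]$ satisfy $\sum\alpha_n^{2/(1-\theta)}=\infty$. Then there are a bijection $v\in\mathcal K_\theta$, an operator $F$ with $0\in S$, and step sizes satisfying Assumption 1, such that every neighborhood of $0$ contains starting points from which \GI{} generates a sequence with $\|x_n\|\to\infty$.
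\end{theorem}

\begin{proof}
\emph{Step 1: a test sequence.} By the converse of H\"older's inequality, there is a nonnegative $(c_n)\in\ell^2$ with $\sum\alpha_nc_n^{1+\theta}=\infty$. Replace $c_n$ by $\sum_k2^{-|n-k|}c_k$ and rescale. We may then assume in addition that $0<c_n\le1$ and $\frac12\le c_{n+1}/c_n\le2$ for all $n\ge0$.

Write $\HH=\HH_0\oplus\R$ and take an orthonormal family $(\be_{j,k})_{j\ge1,k\ge0}$ in $\HH_0$. We build one orbit for each $j$. To lighten the notation we omit $j$, and write $\be_k=\be_{j,k}$ and $\delta_k=c_k/j$.

\emph{Step 2: the operator.} Define
\[
p_n:=\delta_n\be_n+2\sum_{k>n}\delta_k\be_k\quad(n\ge0),\qquad q_n:=p_n+\alpha_n(p_n-p_{n-1})\quad(n\ge1).
\]
Then $p_n-p_{n-1}=-\delta_{n-1}\be_{n-1}-\delta_n\be_n$, and
\[
h_n:=q_n-p_{n+1}=-\alpha_n\delta_{n-1}\be_{n-1}+(1-\alpha_n)\delta_n\be_n+\delta_{n+1}\be_{n+1}.
\]
Hence $\langle h_k,p_{k+1}\rangle=\delta_{k+1}^2$, and $\langle h_k,p_{n+1}\rangle=0$ for $n>k$. For $1\le k<n$ it follows that
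\[
\Bigl\langle\frac{h_k}{\gamma_k}-\frac{h_n}{\gamma_n},\,p_{k+1}-p_{n+1}\Bigr\rangle
=\frac{\delta_{k+1}^2}{\gamma_k}-\frac{\langle h_n,p_{k+1}-p_{n+1}\rangle}{\gamma_n}.
\]
Choose $\gamma_n\ge1$ inductively, so large that this is nonnegative for all $k<n$. By homogeneity, the same $(\gamma_n)$ works for every $j$.

Vectors belonging to different $j$ are orthogonal, and $\langle h_n,p_{n+1}\rangle>0$. So the pairs $(p_{n+1},h_n/\gamma_n)$, for all $j,n\ge1$, together with $(0,0)$ form a monotone set. Let $A$ be a maximally monotone extension of it on $\HH_0$. Then $p_{n+1}=(\Id+\gamma_nA)^{-1}q_n$.

\emph{Step 3: the kernel.} For $n\ge1$, let $I_n$ be the segment $[p_n,2p_n-p_{n-1}]$, which contains $q_n$. Let $T_n$ be its open $\delta_n/5$-neighborhood. If $n<k\le l$, the $\be_k$-coordinate equals $2\delta_k$ on $I_n$ and is at most $\delta_k$ on $I_l$. Thus
\[
d(I_n,I_l)\ge\max\{\delta_{n+1},\delta_l\}\ge\tfrac12\max\{\delta_n,\delta_l\},
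\]
and likewise $d(p_0,I_l)\ge\delta_l$. Also, the $\be_{n+1}$-coordinate is at least $\delta_n$ on $I_n$, and it vanishes on the points and segments belonging to any other $j$. Therefore the sets $T_n$, for all $j$ and $n$, are pairwise disjoint and contain none of the points $p_0$.

Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1/25,\infty)$. Set
\[
f_n(p):=-\delta_n^\theta\,\langle p,\be_{n-1}\rangle\,\chi\bigl(d(p,I_n)^2/\delta_n^2\bigr).
\]
This function and its gradient vanish outside $T_n$, and $|\langle p,\be_{n-1}\rangle|\le3\delta_n$ on $T_n$. The gradient of $d(\cdot,I_n)^2$ is $2$-Lipschitz and has norm $2d(\cdot,I_n)$. Consequently
\[
\|\nabla f_n(p)\|\le C\delta_n^\theta,\qquad\|\nabla f_n(p)-\nabla f_n(p')\|\le C\delta_n^{\theta-1}\|p-p'\|,
\]
with $C$ depending only on $\chi$. So $f_n$ is $C$-Lipschitz, and $\nabla f_n$ is $\theta$-H\"older with constant $2C$.

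Let $f$ be the sum of the $f_n$ over all $j$ and $n$, and let $g$ be the sum of their gradients. At any two points $p,p'$, at most two terms contribute. Hence $f$ is Lipschitz, and
\[
\|g(p)-g(p')\|\le4C\|p-p'\|^\theta,\qquad|f(p')-f(p)-\langle g(p),p'-p\rangle|\le4C\|p-p'\|^{1+\theta}.
\]
For $\theta>0$ this shows that $f$ is differentiable with $\theta$-H\"older gradient $g$. By construction,
\[
f(p_n)=0\quad(n\ge0),\qquad f(q_n)=\alpha_n\delta_n^\theta\delta_{n-1}\ge\tfrac12\alpha_n\delta_n^{1+\theta}\quad(n\ge1).
\]

\emph{Step 4: divergence.} Define
\[
v(p,s):=(p,s+f(p)),\qquad F(p,s):=A(p)\times\{0\}.
\]
Then $v$ is a bijection in $\mathcal K_\theta$, the pair $(F,v)$ is monotone, and $0\in S$. By Minty's theorem, $(\gamma_nF+v)^{-1}$ is single-valued and everywhere defined. Start from $x_0=(p_0,0)$ and $x_1=(p_1,0)$. The algorithm produces $x_n=(p_n,s_n)$, where
\[
s_{n+1}-s_n=\alpha_n(s_n-s_{n-1})+f(q_n).
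\]
By induction, $s_{n+1}-s_n\ge\frac12\alpha_n\delta_n^{1+\theta}$, so $s_n\to+\infty$. The starting points have norm $O(1/j)$, which completes the proof.
\end{proof}

\section{Conclusion and Perspectives}\label{s6}

The convergence theorem of \cite{LMT} extends to nonlinear kernels. Depending on the regularity of the kernel, the price is the threshold $\alpha^*(\kappa)$, the radius condition \eqref{radius}, or the summability condition \eqref{summ}. Each is sharp over its class of kernels.

Some questions remain. Our counterexamples use variable step sizes, as \cite{LMT} permits, so constant step sizes might allow more inertia. The construction in Theorem~\ref{t:roughsharp} uses infinite dimension and places no upper bound on $(\gamma_n)$. We do not know the exact summability condition in finite dimension or for bounded step sizes. We have also not decided the case of equality in \eqref{radius}.

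\end{document}
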